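# Sharp Bounds for Estimating the Trace of an Implicit Positive Semi-Definite Matrix at High Confidence, With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many matrix-vector products are needed to estimate the trace of a symmetric positive semi-definite matrix with relative error $\epsilon$ and failure probability $\delta$. We work in exact arithmetic and take the worst case over matrices of all orders. Let $L=\ln(1/\delta)$. As $\delta\to0$, uniformly in $0<\epsilon\le 1/2$, the number of products is asymptotic to

$$\max\left\{\frac{\kappa\sqrt L}{\epsilon},\ \frac{2L}{\ln(2+\epsilon L)}\right\}\qquad\text{or}\qquad \max\left\{\frac{\kappa\sqrt L}{\epsilon},\ \frac{L}{\ln(2+\epsilon L)}\right\},$$

according to whether the vectors are chosen in advance or adaptively. Here $\kappa=1.2763\ldots$. The best published upper bound that we know of is $O(\sqrt L/\epsilon+L)$.

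The two formulas also measure the value of adaptivity. It gains nothing to leading order when the first term dominates. It halves the cost at very high confidence, and two rounds of products already achieve this.

## 1. Introduction

Many matrices are available only through a routine that maps $z$ to $Az$. The trace of such a matrix is usually estimated by averaging $z^TAz$ over random vectors. Avron and Toledo [1] proposed to judge an estimator by the number of samples it needs to reach relative error $\epsilon$ with probability $1-\delta$. Their main theorem states that $20\epsilon^{-2}\ln(2/\delta)$ Gaussian samples suffice when $A$ is positive semi-definite.

Estimators that use the whole vector $Az$ reduce the cost to $O(\sqrt L/\epsilon+L)$ products, where $L=\ln(1/\delta)$ [12, 15]. The published lower bounds do not match this at high confidence. They also leave open whether it helps to choose later vectors after seeing earlier products.

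This paper settles both questions to leading order, for $\delta\to0$ and all $\epsilon\le1/2$. It makes three contributions.

1. We find the optimal number of products, including the leading constant, with no assumption on how $\epsilon$ and $\delta$ are related (Theorem 6).
2. We separate adaptive from non-adaptive estimation. For fixed $\epsilon$, the least failure probability attainable with $M$ products is $M^{-(1/2+o(1))M}$ without adaptivity and $M^{-(1+o(1))M}$ with it.
3. We give a one-round and a two-round estimator that attain the bounds. They use the same products both to estimate the trace and to guard against overlooked large eigenvalues. This is why the cost is the maximum of two terms rather than their sum.

## 2. The Gaussian Estimator and Related Work

Throughout, matrices are real, "semi-definite" means symmetric positive semi-definite, and $\|\cdot\|$ is the 2-norm. The letter $C$ denotes an absolute constant and $C_\eta$ a constant that depends only on $\eta$. Both may change from line to line.

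Averaging quadratic forms goes back to Girard [8] and Hutchinson [11]. We use the following standard bounds for a Gaussian quadratic form; see [13, Lemma 1] and its proof.

**Lemma 1.** *Let $H$ be semi-definite, let $z$ be a standard Gaussian vector, and put $\xi=z^THz-\operatorname{trace}(H)$. For $t>0$ and $2|\lambda|\,\|H\|<1$,*

$$\Pr\big(\xi>2\|H\|_F\sqrt t+2\|H\|t\big)\le e^{-t},\qquad \Pr\big(\xi<-2\|H\|_F\sqrt t\big)\le e^{-t},$$

$$\ln \mathrm E\,e^{\lambda\xi}\le\frac{\lambda^2\|H\|_F^2}{1-2|\lambda|\,\|H\|}.$$

Roosta-Khorasani and Ascher [17] lowered the constant of Avron and Toledo from 20 to 8. Wimmer, Wu and Zhang [18] showed that the order $L/\epsilon^2$ is optimal if only quadratic forms are observed.

With matrix-vector products one can subtract a low-rank approximation and sample only the remainder. In this way Hutch++ [15] achieves $O(\sqrt L/\epsilon+L)$. Jiang, Pham, Woodruff and Zhang [12] obtained the same bound without adaptivity, and proved a non-adaptive lower bound of $\Omega(\sqrt L/\epsilon+L/\ln L)$. Woodruff, Zhang and Zhang [19] proved adaptive lower bounds for general square matrices. Their bound for the additive term assumes that queries have a bounded number of bits. See [6] for a recent survey.

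We borrow several ideas from earlier work.

- Correcting a Nyström approximation by Gaussian quadratic forms underlies Nyström++ [16] and XNysTrace [7].
- Hallman [10] rotates the block of test vectors at random and averages the results. We also rotate, but we select one rotation, using the classical randomized norm estimate [5, 9].
- The conditional law of a Wishart matrix after adaptive queries is due to Braverman et al. [3]. It was applied to trace problems in [4, 14].
- Hiding a large eigenvalue in a direction almost orthogonal to all queries is the idea of the lower bound in [12].

## 3. Three Estimators

Let $x=1.2564\ldots$ be the positive root of $e^x=1+2x$, and put

$$y=1-e^{-x}=0.7153\ldots,\qquad \kappa=\frac{2y}{\sqrt x}=1.2763\ldots.$$

**Definition 2.** The *deflation* of a semi-definite matrix $R$ by a vector $z$ is
$$R/z=R-\frac{Rzz^TR}{z^TRz},$$
with $R/z=R$ if $z^TRz=0$. It satisfies $0\preceq R/z\preceq R$.

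The first estimator deflates by each vector right after using it as a sample.

**Definition 3.** Let $B$ be semi-definite and $Z=[z_1,\dots,z_N]$. Put $R_0=B$ and $R_j=R_{j-1}/z_j$. The *sequential estimator* is

$$S(B,Z)=\sum_{j=1}^N w_j\Big(\operatorname{trace}(B-R_{j-1})+z_j^TR_{j-1}z_j\Big),\qquad w_j=\int_{(j-1)/N}^{j/N}\frac{y\,dt}{x(1-yt)}.$$

The weights sum to 1 and satisfy $1/2\le Nw_j\le2$. The estimator can be computed from $Z$ and $BZ$. Indeed, by induction $B-R_{j-1}$ is a sum of known rank-one matrices, so $R_{j-1}z_j$ is known as well.

The sequential estimator is reliable when $\|B\|$ is small, so we first remove the large eigenvalues of $A$ using a small block of vectors. A fixed small block misses a large eigenvalue too often for our purposes. We therefore form several candidate blocks, at no cost in products, and test each one on the remaining vectors.

**Definition 4.** Let $\nu\in\{1,2\}$, and let $p,N,K$ be positive integers. The *$\nu$-round screened estimator* for an $n\times n$ semi-definite matrix $A$ is defined as follows.

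1. Draw an $n\times(3p+N)$ standard Gaussian matrix $\Omega$ and compute $A\Omega$.
2. Draw independent Haar orthogonal matrices $U_1,\dots,U_K$ of order $3p+N$. Write $\Omega U_i=[G_i,Z_i]$, where $G_i$ has $3p$ columns.
3. Let $P_i$ be the orthogonal projector onto the range of $A^{\nu/2}G_i$. Put $D_i=(I-P_i)A^{\nu/2}$ and
$$B_i=\begin{cases}D_i^TD_i=A-AG_i(G_i^TAG_i)^+G_i^TA,&\nu=1,\\ (I-P_i)A(I-P_i),&\nu=2.\end{cases}$$
4. Choose an index $i$ that minimizes the *score* $c_i=\|D_iZ_i\|$, and output
$$\operatorname{trace}(A-B_i)+S(B_i,Z_i).$$

When $\nu=1$ we have $c_i^2=\|Z_i^TB_iZ_i\|$, so everything is determined by $\Omega$ and $A\Omega$.

When $\nu=2$, the scores are again determined by $A\Omega$. A second round computes $AQ$, where $Q$ is an orthonormal basis for the range of the chosen $P_i$. This gives $B_iZ_i$ and $\operatorname{trace}(A-B_i)=\operatorname{trace}(Q^TAQ)$.

In both cases at most $N+3\nu p$ products are used. Each $B_i$ is semi-definite, depends only on $G_i$, and satisfies

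$$\operatorname{trace}(B_i)\le\operatorname{trace}(A),\qquad \|B_i\|^\nu\le\|D_i\|^2. \tag{3.1}$$

## 4. Comparing the Estimators

We use the criterion of [1].

**Definition 5.** A randomized algorithm is an *$(\epsilon,\delta)$-approximator* in order $n$ if, for every $n\times n$ semi-definite $A$, its output $\hat t$ satisfies
$$\Pr\big(|\hat t-\operatorname{trace}(A)|\le\epsilon\operatorname{trace}(A)\big)\ge1-\delta.$$
Let $M_2(\epsilon,\delta)$ be the least $M$ such that in every order there is an $(\epsilon,\delta)$-approximator that uses at most $M$ products. The algorithm may use any number of adaptive rounds and arbitrary measurable operations on real numbers. Define $M_1(\epsilon,\delta)$ in the same way for algorithms that choose all their vectors in advance.

**Theorem 6.** *For $\nu\in\{1,2\}$ and $L=\ln(1/\delta)$, let*

$$\Psi_\nu=\max\left\{\frac{\kappa\sqrt L}{\epsilon},\ \frac{2L}{\nu\ln(2+\epsilon L)}\right\}.$$

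*Then $M_\nu(\epsilon,\delta)=(1+o(1))\Psi_\nu$ as $\delta\to0$, uniformly in $0<\epsilon\le1/2$. The upper bound is attained by the $\nu$-round screened estimator.*

The upper bound is proved in Sections 5 and 6, and the lower bound in Section 7. Table 1 compares the theorem with earlier results.

| Method | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| Quadratic forms [1, 17, 18] | 1 | $8\epsilon^{-2}\ln(2/\delta)$ | $\Omega(L/\epsilon^2)$ |
| Hutch++ [15] | 2 | $O(\sqrt L/\epsilon+L)$ | |
| Non-adaptive [12] | 1 | $O(\sqrt L/\epsilon+L)$ | $\Omega(\sqrt L/\epsilon+L/\ln L)$ |
| Screened, $\nu=1$ | 1 | $(1+o(1))\Psi_1$ | $(1-o(1))\Psi_1$, all non-adaptive methods |
| Screened, $\nu=2$ | 2 | $(1+o(1))\Psi_2$ | $(1-o(1))\Psi_2$, all methods |

*Table 1. Number of queries for an $(\epsilon,\delta)$-approximator. The last two rows hold as $\delta\to0$ with $\epsilon\le 1/2$.*

For fixed $\epsilon$ the theorem gives $M_\nu\sim 2L/(\nu\ln L)$. Inverting this relation gives the failure probabilities stated in the introduction.

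The theorem also shows where adaptivity starts to help. If $\epsilon=c\ln L/\sqrt L$ for a constant $c>0$, then $\ln(2+\epsilon L)\sim\frac12\ln L$, and

$$\frac{M_1}{M_2}\longrightarrow\begin{cases}1,&c\le\kappa/4,\\ 4c/\kappa,&\kappa/4\le c\le\kappa/2,\\ 2,&c\ge\kappa/2.\end{cases}$$

Informally, the factor 2 arises because there are two thresholds. A large eigenvalue can be *measured* from one round of products only if it stands out in $\Omega^TA\Omega$. It can be *noticed* as soon as it stands out in $\Omega^TA^2\Omega$, which happens at a much smaller overlap with $\Omega$. A second round can measure whatever the first has noticed.

## 5. Analysis of the Sequential Estimator

In this section $B$ is semi-definite with $\operatorname{trace}(B)\le1$ and $\|B\|\le b$, where $b>0$.

**Theorem 7.** *Let $Z$ be standard Gaussian with $N$ columns, let $0<\eta<1$, and let $\ell\ge1$. With probability at least $1-3e^{-\ell}$,*

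$$|S(B,Z)-\operatorname{trace}(B)|\le\frac{\sqrt\ell}{N}\Big((1+\eta)\kappa+C_\eta N^{-1/2}+C_\eta b\sqrt{N+\ell}\Big).$$

The error is a martingale, and the main task is to bound its conditional variance. Put

$$T_j=\operatorname{trace}(R_j),\qquad F_j=\|R_j\|_F^2,\qquad q_j=T_{j-1}-T_j.$$

Write $R=R_{j-1}$ and $z=z_j$. If $z^TRz>0$, then $q_j=z^TR^2z/z^TRz\in[0,b]$ and
$$F_j=F_{j-1}-2\,\frac{z^TR^3z}{z^TRz}+q_j^2.$$
The Cauchy–Schwarz inequality gives $z^TR^3z/z^TRz\ge q_j^2$. Hence

$$F_j\le F_{j-1}-q_j^2, \tag{5.1}$$

which also holds trivially when $z^TRz=0$. In particular, $\sum_jq_j^2\le F_0\le b$. Define

$$e_j=\max\{0,\,F_{j-1}-q_jT_{j-1}\},\qquad W=N^2\sum_{j=1}^Nw_j^2F_{j-1}.$$

We need two lemmas. The first is deterministic.

**Lemma 8.** *For any vectors $z_1,\dots,z_N$, we have $W\le\kappa^2/4+C\big(b+1/N+\sum_je_j\big)$.*

*Proof.* On $0\le t\le1$ define the smooth functions

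$$u=1-yt,\qquad h=x+\ln u,\qquad a=\frac{e^h-1-h}{u^2},\qquad \beta=\frac{1+2h-e^h}{yu}.$$

The function $h$ decreases from $x$ to $0$. The expression $1+2h-e^h$ is concave in $h$ and vanishes at $h=0$ and $h=x$. Therefore $a,\beta\ge0$, $\beta(0)=0$ and $a(0)=x$. Differentiation gives

$$a'=-\frac{\beta y^2}{u^2},\qquad \frac1{u^2}+\beta'=\frac{2h}{u^2}=2a+\frac{2\beta y}{u}\ge0. \tag{5.2}$$

Let $\Phi_j=a(j/N)T_j^2+N\beta(j/N)F_j$. Fix $j$, write $T=T_{j-1}\le 1$, $F=F_{j-1}$ and $q=q_j$, and evaluate all functions at $j/N$. By (5.1) and Taylor's theorem,

$$\frac F{u^2}+\Phi_j-\Phi_{j-1}\le\Big(\frac1{u^2}+\beta'\Big)F+\frac{a'}NT^2-2aqT-N\beta q^2+C\Big(q^2+\frac FN+\frac1{N^2}\Big).$$

The coefficient of $F$ is non-negative, so we may substitute $F\le qT+e_j$. By (5.2), the right side is then at most

$$-N\beta\Big(q-\frac{yT}{Nu}\Big)^2+C\Big(e_j+q^2+\frac FN+\frac1{N^2}\Big).$$

Drop the first term and sum over $j$. Since $\Phi_0\le x$, $\Phi_N\ge0$, $\sum_jq_j^2\le b$ and $F_{j-1}\le b$, we obtain

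$$\sum_{j=1}^N\frac{F_{j-1}}{u(j/N)^2}\le x+C\Big(b+\frac1N+\sum_je_j\Big).$$

The claim follows from $Nw_j\le y/(x\,u(j/N))$ and $y^2/x=\kappa^2/4$. □

**Lemma 9.** *Let $Z$ be standard Gaussian, let $0<\zeta\le1$, and let $\ell>0$. With probability at least $1-e^{-\ell}$,*

$$\sum_je_j\le\zeta\sum_jF_{j-1}+\frac{15\,b^2(N+\ell)}{\zeta}.$$

*Proof.* Condition on $z_1,\dots,z_{j-1}$ and abbreviate as before. Since $z^TR^2z=q\,z^TRz$,

$$F-qT=(F-z^TR^2z)+q\,(z^TRz-T).$$

Apply Lemma 1 to $R^2$ and to $R$, using $\|R^2\|_F\le b\sqrt F$ and $0\le q\le b$. With conditional probability at least $1-2e^{-t}$,

$$e_j\le4b\sqrt{Ft}+2b^2t\le\zeta F+6b^2t/\zeta.$$

So $Y_j=\zeta\max\{0,e_j-\zeta F_{j-1}\}/(6b^2)$ exceeds $t$ with conditional probability at most $2e^{-t}$. Integrating this tail shows that the conditional expectation of $e^{Y_j/2}$ is at most 3. Hence $\mathrm E\exp(\frac12\sum_jY_j)\le3^N$. By Markov's inequality, $\sum_jY_j\le2(N\ln3+\ell)$ with probability at least $1-e^{-\ell}$. □

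*Proof of Theorem 7.* Since $Nw_j\ge1/2$, we have $\sum_jF_{j-1}\le4W$. Combine Lemmas 8 and 9, taking $\zeta$ to be a small multiple of $\eta$, and move the multiple of $W$ to the left side. Using $b\le1/N+b^2N$, we find that with probability at least $1-e^{-\ell}$,

$$W\le W_0:=(1+\eta)\frac{\kappa^2}4+C_\eta\Big(\frac1N+b^2(N+\ell)\Big).$$

The error of the estimator is $X=\sum_jw_j(z_j^TR_{j-1}z_j-T_{j-1})$. Apply the last bound of Lemma 1 conditionally at each step, using $w_j\le2/N$. For $|\lambda|<N/(4b)$ this gives

$$\mathrm E\exp\Big(\lambda X-\frac{\lambda^2W}{N^2(1-4b|\lambda|/N)}\Big)\le1.$$

On the event $W\le W_0$ we may replace $W$ by $W_0$. The usual optimization over $\lambda$ for sub-gamma variables [2, §2.4] yields

$$\Pr\Big(|X|>\frac{2\sqrt{W_0\ell}+4b\ell}{N},\ W\le W_0\Big)\le2e^{-\ell}.$$

Substituting the value of $W_0$ completes the proof. □

## 6. Analysis of the Screened Estimators

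**Theorem 10.** *Let $\nu\in\{1,2\}$, $0<\eta\le1/20$, $M\ge6/\eta$ and $1\le\ell\le M^2$. Set*
$$p=\lceil\eta M\rceil,\qquad N=M-3\nu p\ge(1-7\eta)M,\qquad K=\lceil\ell\rceil.$$
*The $\nu$-round screened estimator uses at most $M$ products. For every semi-definite $A$, with probability at least $1-10\ell e^{-\ell}$ its output satisfies*

$$|\hat t-\operatorname{trace}(A)|\le\frac{\sqrt\ell}N\left((1+\eta)\kappa+C_\eta\frac{\sqrt{M+\ell}}{M}\,e^{2\ell/(\nu N)}\right)\operatorname{trace}(A).$$

The proof uses a result of Halko, Martinsson and Tropp [9, Theorem 10.6].

**Lemma 11.** *Let $Y$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $k,p\ge2$ with $k+p$ at most both dimensions of $Y$. Let $P$ project onto the range of $YG$, where $G$ is standard Gaussian with $k+p$ columns. Then*

$$\mathrm E\|(I-P)Y\|\le\Big(1+\sqrt{\tfrac k{p-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{k+p}}p\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

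*Proof of Theorem 10.* The case $A=0$ is trivial, so by homogeneity assume $\operatorname{trace}(A)=1$.

*Step 1: some candidate has a small score.* Put $Y=A^{\nu/2}\Omega$ and $\Delta=\sum_{j>p}\sigma_j(Y)^2$. Let $\tilde A$ be $A$ with its $p$ largest eigenvalues replaced by zero. Then $\|\tilde A\|\le1/p$ and $\operatorname{trace}(\tilde A^\nu)\le p^{1-\nu}$.

The matrix $Y-\tilde A^{\nu/2}\Omega$ has rank at most $p$, so $\Delta\le\|\tilde A^{\nu/2}\Omega\|_F^2$. The right side is a Gaussian quadratic form whose matrix has trace at most $Mp^{1-\nu}$ and norm at most $p^{-\nu}$. By Lemma 1, with probability at least $1-e^{-\ell}$,

$$\Delta\le2Mp^{1-\nu}+3\ell p^{-\nu}\le C_\eta M^{2-\nu}.$$

Now condition on $\Omega$. The span of the first $3p$ columns of $U_i$ is distributed as the range of a Gaussian matrix. Apply Lemma 11 with $k=2p$, padding $Y$ with zero rows if necessary. Since $\sigma_{2p+1}(Y)^2\le\Delta/p$, we get

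$$\mathrm E(c_i\mid\Omega)\le \mathrm E\big(\|(I-P_i)Y\|\bigm|\Omega\big)\le8\sqrt{\Delta/p}.$$

The scores are conditionally independent. By Markov's inequality, they all exceed $24\sqrt{\Delta/p}$ with probability at most $3^{-K}\le e^{-\ell}$. Thus, with probability at least $1-2e^{-\ell}$, the chosen candidate satisfies

$$c_i^2\le\tau:=C_\eta M^{1-\nu}. \tag{6.1}$$

*Step 2: a small score certifies a small norm.* Fix an index $i$. The matrix $\Omega U_i$ is standard Gaussian, so $Z_i$ is standard Gaussian and independent of $G_i$. Condition on $G_i$ and let $v$ be a top right singular vector of $D_i$. By (3.1),

$$c_i^2\ge\|D_i\|^2\|Z_i^Tv\|^2\ge\|B_i\|^\nu\|Z_i^Tv\|^2,\qquad \|Z_i^Tv\|^2\sim\chi^2_N.$$

Define $b$ by $b^\nu=(\tau/N)e^{1+2\ell/N}$, so that

$$b\le\frac{C_\eta}{M}\,e^{2\ell/(\nu N)}.$$

The Chernoff bound $\Pr(\chi_N^2\le tN)\le(et)^{N/2}$ gives

$$\Pr\big(\|B_i\|>b,\ c_i^2\le\tau\big)\le e^{-\ell}. \tag{6.2}$$

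*Step 3: a small norm gives an accurate estimate.* Again fix $i$ and condition on $G_i$. If $\|B_i\|\le b$, then Theorem 7 applies to $S(B_i,Z_i)$. So the event that $\|B_i\|\le b$ and the bound of Theorem 7 fails has probability at most $3e^{-\ell}$.

Take a union bound over this event and (6.2) for all $K$ indices, and over the failure of (6.1). The total probability is at most $(4K+2)e^{-\ell}\le10\ell e^{-\ell}$. Outside these events, the chosen candidate has $\|B_i\|\le b$ and obeys the bound of Theorem 7. Its error is $S(B_i,Z_i)-\operatorname{trace}(B_i)$, and substituting $b$ gives the claim. □

*Proof of the upper bound in Theorem 6.* Fix $\eta\le1/20$, and take $M=\lceil(1+20\eta)\Psi_\nu\rceil$ and $\ell=(1+\eta)L$. Note that $M\ge2\kappa\sqrt L$. For large $L$ the hypotheses of Theorem 10 hold and $10\ell e^{-\ell}\le\delta$. Moreover,
$$N\ge(1-7\eta)(1+20\eta)\Psi_\nu\ge(1+\eta)^4\Psi_\nu.$$

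The first term of the relative error is therefore at most $\epsilon/(1+\eta)^2$. Also $2\ell/(\nu N)\le(1-\eta)\ln(2+\epsilon L)$. So the second term is at most $C_\eta\epsilon J$, where

$$J=\frac{\sqrt{L(M+L)}}{\epsilon M^2}\,(2+\epsilon L)^{1-\eta}.$$

We show that $J\to0$ uniformly in $\epsilon$.

- If $\epsilon L\le L^{1/4}$, then $M\ge\sqrt L/\epsilon\ge L^{5/4}$. Hence $J\le CM^{-1/2}L^{1/4}\le CL^{-3/8}$.
- If $\epsilon L>L^{1/4}$, then $(2+\epsilon L)^{1-\eta}\le3\epsilon L^{1-\eta/4}$. Since $L/M\le\ln(2+L)$, we get $J\le CL^{-\eta/4}\ln^2(2+L)$.

Thus the relative error is at most $\epsilon$ once $L$ exceeds a threshold that depends only on $\eta$. Since $\eta$ can be arbitrarily small, the upper bound follows. □

## 7. Lower Bounds

We draw $A$ at random and bound the average failure probability. We may assume that the algorithm makes exactly $M$ queries $v_1,\dots,v_M$ and that they are orthonormal. Indeed, padding and Gram–Schmidt lose no information and preserve non-adaptivity. The *transcript* is the list of queries and answers.

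Write $\mathcal W(\Sigma,r)$ for the law of $XX^T$, where $X$ has $r$ independent $N(0,\Sigma)$ columns. The next lemma is the one in [3], stated for a general covariance.

**Lemma 12.** *Let $A\sim\mathcal W(\Sigma,r)$ have order $n$, where $\Sigma$ is positive definite and $n,r>M$. Run a deterministic algorithm on $A$. Let $R_j$ and $\Sigma_j$ be obtained by deflating $A$ and $\Sigma$ successively by $v_1,\dots,v_j$.*

1. *The matrix $A-R_j$ is determined by the first $j$ queries and answers. Conditionally on them, $R_j\sim\mathcal W(\Sigma_j,r-j)$.*
2. *If $\Sigma=I$, the transcript can be simulated, without knowledge of $r$, from independent variables $d_j\sim\chi^2_{r-j+1}$, $1\le j\le M$, and auxiliary randomness.*

*Proof.* We use induction on $j$. Condition on the first $j-1$ steps, so that $v=v_j$ is fixed. The next answer carries the same information as $Rv$, where $R=R_{j-1}$, and $Rv$ determines $R-R/v$.

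Put $\Gamma=\Sigma_{j-1}$. Its null space is spanned by the earlier queries, so $\gamma=(v^T\Gamma v)^{1/2}>0$. Write $R=XX^T$ with $r-j+1$ independent $N(0,\Gamma)$ columns, and set
$$g=X^Tv/\gamma,\qquad X'=X-\Gamma vg^T/\gamma.$$
Then $g$ is standard Gaussian. It is independent of $X'$, whose columns are independent $N(0,\Gamma/v)$ vectors. Direct calculation gives

$$Rv=\|g\|^2\,\Gamma v+\gamma X'g,\qquad R/v=X'\Big(I-\frac{gg^T}{\|g\|^2}\Big)X'^T.$$

Given $g$, these two quantities are independent, and the second has law $\mathcal W(\Gamma/v,r-j)$. This proves part 1.

If $\Sigma=I$, the first formula reads $Rv=d_jv+\sqrt{d_j}\,h_j$. Here $d_j=\|g\|^2$, and $h_j$ is an independent standard Gaussian vector in the orthogonal complement of $v_1,\dots,v_j$. The law of $h_j$ does not involve $r$, which proves part 2. □

The first lower bound hides a single large eigenvalue. It is the source of the gap between adaptive and non-adaptive algorithms.

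**Theorem 13.** *Let $\epsilon\le1/2$ and $\epsilon M\ge2$. An $(\epsilon,\delta)$-approximator in order $2M$ that uses $M$ products must have*

$$\delta\ge e^{-CM}(\epsilon M)^{-M}.$$

*If it is non-adaptive, it must have*

$$\delta\ge e^{-CM}(\epsilon M)^{-M/2}.$$

*Proof.* Put $n=r=2M$ and $\theta=\epsilon M$. Draw a uniformly random unit vector $\omega$, and then draw $A\sim\mathcal W(\Sigma,r)$ with $\Sigma=I+\theta\omega\omega^T$. By fixing its random choices, we may assume that the algorithm is deterministic.

Let $V$ be the span of the queries, and let $\rho$ be the squared length of the projection of $\omega$ on $V$. Consider the event

$$\mathcal H=\{\theta\rho\le1,\ \operatorname{trace}(A-R_M)\le10M^2\},$$

which is determined by $\omega$ and the transcript.

*Step 1: given $\mathcal H$, the algorithm fails with probability at least $e^{-CM}$.* The Schur complement $\Sigma_M$ vanishes on $V$. On $V^\perp$ it is the inverse of the compression of $\Sigma^{-1}=I-\frac\theta{1+\theta}\omega\omega^T$. Its nonzero eigenvalues are therefore 1, repeated $M-1$ times, and

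$$\mu=\frac{1+\theta}{1+\theta\rho}.$$

Condition on $\omega$ and a transcript in $\mathcal H$. Then the output is fixed and $\mu\ge\epsilon M/2$. By Lemma 12,

$$\operatorname{trace}(A)=t+\mu\xi,\qquad t=\operatorname{trace}(A-R_M)+\xi',$$

where $\xi\sim\chi_M^2$ and $\xi'\sim\chi^2_{M(M-1)}$ are independent. With probability at least $1/2$ we have $t\le12M^2$. Fix such a value of $t$.

Suppose that the output were accurate both for some $\xi\le2M$ and for some $\xi\ge110M$. Then
$$(1-\epsilon)(t+110\mu M)\le(1+\epsilon)(t+2\mu M).$$
This implies $52\mu M\le2\epsilon t\le48\mu M$, which is impossible. So the algorithm fails throughout one of the two ranges. The first range has probability at least $1/2$. The second has probability at least $\Pr(\chi_1^2\ge110)^M$. Hence

$$\delta\ge e^{-CM}\Pr(\mathcal H). \tag{7.1}$$

*Step 2: the non-adaptive case.* For any fixed $M$-dimensional subspace $V$, the variable $\rho$ has the $\mathrm{Beta}(M/2,M/2)$ distribution. On $[0,1/2]$ its density at $s$ is at least $2^{-M/2}s^{M/2-1}$. Since $\theta\ge2$,

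$$\Pr(\theta\rho\le1)\ge e^{-CM}\theta^{-M/2}. \tag{7.2}$$

For a non-adaptive algorithm, $V$ is fixed. For every $\omega$ we have $\mathrm E(\operatorname{trace}(A)\mid\omega)=r(n+\theta)\le5M^2$. So the second condition in $\mathcal H$ holds with conditional probability at least $1/2$. Together with (7.1) and (7.2), this proves the non-adaptive bound.

*Step 3: the adaptive case.* Let $\mathrm E_0$ and $\Pr_0$ refer to the experiment in which $A\sim\mathcal W(I,r)$ is independent of $\omega$. The likelihood ratio of the original experiment to this one is

$$(1+\theta)^{-M}\exp\Big(\frac{\theta\,\omega^TA\omega}{2(1+\theta)}\Big).$$

We have $A\succeq R_M$. Under $\Pr_0$, given $\omega$ and the transcript, Lemma 12 shows that $\omega^TR_M\omega\sim(1-\rho)\chi_M^2$. The $\chi^2$ moment generating function therefore gives

$$\Pr(\mathcal H)\ge\mathrm E_0\Big[\mathbf 1_{\mathcal H}\,(1+\theta)^{-M}\Big(\frac{1+\theta}{1+\theta\rho}\Big)^{M/2}\Big]\ge(3\theta)^{-M/2}\,{\Pr}_0(\mathcal H).$$

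Under $\Pr_0$ the transcript is independent of $\omega$, so (7.2) holds conditionally on the transcript. The second condition in $\mathcal H$ depends only on the transcript, and it holds with probability at least $1/2$ by Markov's inequality. Thus $\Pr_0(\mathcal H)\ge e^{-CM}\theta^{-M/2}$, and (7.1) completes the proof. □

The second lower bound hides the rank.

**Theorem 14.** *For every $0<\eta<1$ there is a $c>0$ such that $M_2(\epsilon,\delta)>(1-\eta)\kappa\sqrt L/\epsilon$ whenever $\epsilon,\delta\le c$.*

*Proof.* Suppose instead that $M=\lfloor(1-\eta)\kappa\sqrt L/\epsilon\rfloor$ products suffice along a sequence on which $\epsilon,\delta\to0$. Put

$$r_0=\lceil M/y\rceil,\qquad k=\lceil2(1+\eta)\epsilon r_0\rceil,\qquad r_1=r_0+k.$$

Then $k\to\infty$ and $k=o(M)$. Since $\kappa^2=4y^2/x$,

$$\frac{xk^2}{16}=\big((1-\eta^2)^2+o(1)\big)L. \tag{7.3}$$

Let $A\sim\mathcal W(I_n,r)$ with $r\in\{r_0,r_1\}$, so that $\operatorname{trace}(A)\sim\chi^2_{nr}$. Choose $n$ so large that this trace is within a factor $1\pm\eta\epsilon/4$ of $nr$ with probability at least $1-\delta$. For small $\epsilon$,

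$$(1+\epsilon)(1+\eta\epsilon/4)\,r_0<(1-\epsilon)(1-\eta\epsilon/4)\,r_1.$$

The algorithm therefore distinguishes $r_0$ from $r_1$ with both error probabilities at most $2\delta$. By Lemma 12, so does a randomized test based on $d=(d_1,\dots,d_M)$. Writing $f_r$ for the density of $d$, we conclude that

$$\int\min(f_{r_0},f_{r_1})\le4\delta. \tag{7.4}$$

These densities belong to an exponential family, defined for all real $r>M$:

$$f_r(d)=f(d)\,e^{rs(d)-\psi(r)},\qquad s(d)=\tfrac12\sum_j\ln\frac{d_j}2,\qquad\psi(r)=\sum_{j=0}^{M-1}\ln\Gamma\Big(\frac{r-j}2\Big).$$

Here $f$ does not depend on $r$. Since $(\ln\Gamma)''(t)\sim1/t$ as $t\to\infty$, we have, uniformly for $r_0\le r\le r_1$,

$$\psi''(r)=\frac{1+o(1)}2\sum_{j=0}^{M-1}\frac1{r-j}\longrightarrow\frac12\ln\frac1{1-y}=\frac x2.$$

Let $\bar r=(r_0+r_1)/2$ and $\Lambda=\ln(f_{r_1}/f_{r_0})$. Then $\min(f_{r_0},f_{r_1})=f_{\bar r}\,e^{-D-|\Lambda|/2}$, where

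$$D=\frac{\psi(r_0)+\psi(r_1)}2-\psi(\bar r)=(1+o(1))\frac{xk^2}{16}.$$

Under $f_{\bar r}$, the variable $\Lambda$ has mean $k\psi'(\bar r)-\psi(r_1)+\psi(r_0)=o(k^2)$ and variance $k^2\psi''(\bar r)=O(k^2)$. Hence $\mathrm E|\Lambda|=o(k^2)$. Jensen's inequality and (7.3) now give

$$\int\min(f_{r_0},f_{r_1})\ge\exp\Big(-\big((1-\eta^2)^2+o(1)\big)L\Big).$$

This contradicts (7.4) for large $L$. □

*Proof of the lower bound in Theorem 6.* Fix $0<\eta<1$. We show that $M_\nu>(1-\eta)\Psi_\nu$ once $L$ is large, uniformly in $\epsilon$.

Suppose that the first term attains the maximum in $\Psi_\nu$. Then $\epsilon\le\kappa\ln(2+L)/\sqrt L\to0$. The claim follows from Theorem 14, since $M_1\ge M_2$.

Suppose that the second term attains the maximum. Then $\epsilon L\ge\frac12\kappa\sqrt L\ln2$, so $\ln(2+\epsilon L)\to\infty$. Let $M=\lfloor(1-\eta)\Psi_\nu\rfloor$. We have $M=o(L)$ and $\epsilon M\ge(1-\eta)\kappa\sqrt L-1\ge2$. If $M$ products sufficed, Theorem 13 would give

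$$L\le CM+\frac\nu2M\ln(\epsilon M)\le o(L)+\frac\nu2M\ln(2+\epsilon L)\le(1-\eta+o(1))L,$$

which is false for large $L$. □

## 8. Conclusions

As $\delta\to0$, the cost of semi-definite trace estimation is set by the larger of two obstacles. One is uncertainty about how many comparable eigenvalues the matrix has. It costs $\kappa\sqrt L/\epsilon$ products, with or without adaptivity. The other is a single large eigenvalue that the queries nearly miss. It costs $2L/\ln(2+\epsilon L)$ products in one round and half as many in two. Further rounds give no gain to leading order.

The results are asymptotic, and we have not optimized the constants $C_\eta$. The second obstacle dominates only at extremely small failure probabilities, so we make no claim about performance at everyday values of $\delta$. We have not determined the leading constant for a fixed $\delta$, or for matrices whose order is comparable to the number of products. The effect of rounding errors on the screening step is also open.
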